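\documentclass{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\FF{\mathcal{F}}
\def\one{\mathbf{1}}
\def\opt{\theta^{opt}}
\def\rgo{R_{good}}
\def\Err{\mathrm{Err}}

\begin{document}
\title{A Short Proof of the Bootstrap Covariance Bound\\ for Nonconvex Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhong, Kuffner and Lahiri (2023) bounded the expected error of a multiplier bootstrap covariance estimator for nonconvex stochastic gradient descent (SGD) with stepsize $Cn^{-\alpha}$. We give a short, self-contained proof. Escape from saddle points follows from a moment comparison of two independent runs, and no exponential concentration inequality is needed. The proof covers every $\alpha\in(1/2,1)$, which removes a restriction that those authors left as an open problem, and gives the rate $O(N^{\alpha-1}+N^{1-2\alpha})$.

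One hypothesis of the original statement has to be corrected: a finite fourth moment of the multipliers is not enough. We show that the theorem holds for a given multiplier distribution if and only if all its moments are finite.
\end{abstract}

\section{Introduction}

When an objective function $F$ has several local minima, the SGD iteration
\begin{equation}\label{sgd}
\theta_n=\theta_{n-1}-\gamma_n\nabla f(\theta_{n-1};y_n),\qquad \gamma_n=Cn^{-\alpha},
\end{equation}
may settle at any of them. On the event that its limit is a given minimum, the averaged iterate is asymptotically normal \citep{pj,fort}. The multiplier bootstrap of \citet{fang} estimates the limiting covariance by rerunning \eqref{sgd} with randomly weighted gradients. For strongly convex $F$ and bounded weights, \citet{shesh} give rates for the bootstrap approximation of the distribution.

For nonconvex $F$, the main result of \citet{zkl}, hereafter ZKL, is their Theorem 3. It bounds the expected error of the bootstrap covariance by $O(N^{\alpha-1}+N^{1-2\alpha}+N^{-\alpha/2+\epsilon})$. Most of its long proof shows that SGD leaves saddle points quickly. Following \citet{ge}, it runs an auxiliary SGD on a quadratic model and controls four quantities by a joint induction with sub-Gaussian concentration. If $F$ has a saddle point, this requires $\alpha<11/21$ at best. We know of no other proof. This paper makes three contributions.

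\begin{itemize}
\item We replace the saddle point analysis by one second moment computation (Lemma \ref{lem:escape}). It yields moment bounds of all orders for every $\alpha\in(1/2,1)$ (Theorem \ref{thm:moment}). These contain Theorems 1 and 2 of ZKL.
\item We derive the covariance bound (Theorem \ref{thm:cov}) from one expansion of the averaged iterate, applied to both the original and the bootstrap path. The identity behind it also gives a brief proof of ZKL's Theorem 4 on weak convergence (Theorem \ref{thm:weak}).
\item We show that the covariance bound is false as printed, because it allows multipliers with only four moments (Proposition \ref{prop}). Theorem \ref{thm:cov} covers every multiplier distribution for which the printed statement is true.
\end{itemize}

Several ingredients are borrowed. The plan of first entering a neighborhood of a minimum and then staying there is that of ZKL and \citet{ge}. Lemma \ref{lem:local} is an in-expectation form of the ``improve or localize'' principle of \citet{jin}. Those authors also compare two runs near a saddle, by mirroring an injected Gaussian perturbation. Our runs are independent, so a lower bound on the noise variance suffices. Dividing by the unstable growth factor is familiar from qualitative avoidance theorems \citep{bd}, and subtracting a damped sum of the noise is also classical \citep[e.g.][]{tsi}. The matrices $Q_k$ and Lemma \ref{lem:weights} go back to \citet{pj}. Resampling one observation to control the nonlinear remainder is used by \citet{sz} and \citet{shesh}. \citet{bns} isolate a deterministic bias like that of Lemma \ref{lem:expand} in a strongly convex example.

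\subsection{Notations and Global Assumptions}

We write $|\cdot|$ for Euclidean and operator norms, $\|X\|_p=(\EE|X|^p)^{1/p}$, and $t_n=\gamma_1+\dots+\gamma_n$. The relation $a\lesssim b$ means $a\le Kb$. The positive constants $K$ and $c$ may change between lines and may depend on the model and on $p$, but not on time indices. A sequence is \emph{negligible} if it is $O(N^{-a})$ for every $a$. The setting is that of ZKL.
\begin{itemize}
\item All paths stay in a convex set $\Theta\subset\RR^d$, on which $F\ge F_{\min}>-\infty$. (Convexity is implicit in ZKL's Taylor expansions.) The set $\Theta^{opt}$ of local minima lies in the interior of $\Theta$.
\item We have $C>0$ and $1/2<\alpha<1$. The data $y_n$ are i.i.d., and $\EE\nabla f(\theta;y)=\nabla F(\theta)$. The point $\theta_0$ is fixed, or is independent of everything else and has all moments.
\item The multipliers $w_n$ are i.i.d., independent of the data, with mean $1$ and variance $1$.
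\end{itemize}
The symbol $\EE_n$ denotes expectation given $\FF_n=\sigma(\theta_0,y_k,w_k:k\le n)$, and $\EE_*$ denotes expectation given $\theta_0$ and all the data.

\subsection{Outline of the Paper}

Section \ref{sec:prelim} sets up the recursion. Section \ref{sec:cov} states the moment and covariance bounds, and Section \ref{sec:weak} the weak convergence result. Section \ref{sec:ex} gives the counterexample, and Section \ref{sec:disc} concludes. All proofs are in the appendix.

\section{Preliminaries and Background}\label{sec:prelim}

The bootstrap path starts at $\theta_0^*=\theta_0$ and follows $\theta_n^*=\theta_{n-1}^*-\gamma_nw_n\nabla f(\theta_{n-1}^*;y_n)$. Fix $\opt\in\Theta^{opt}$ and put
$$
A=\nabla^2F(\opt),\qquad U=\EE\,\nabla f(\opt;y)\nabla f(\opt;y)^T,\qquad \Sigma=A^{-1}UA^{-1},
$$
$$
S=\{\theta_n\to\opt\},\qquad S^*=\{\theta_n^*\to\opt\},\qquad
Z_N=\sqrt N(\bar\theta_N^*-\bar\theta_N)=\frac1{\sqrt N}\sum_{n=1}^N(\theta_n^*-\theta_n).
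$$
Including $n=0$ in the averages multiplies $Z_N$ by $N/(N+1)$ and affects none of the results.

Both paths have the form
\begin{equation}\label{gen}
\theta_n=\theta_{n-1}-\gamma_nG(\theta_{n-1};z_n)=\theta_{n-1}-\gamma_n(g_{n-1}+\xi_n),\qquad g_n=\nabla F(\theta_n),
\end{equation}
where $z_n=(y_n,w_n)$, the function $G$ is $\nabla f$ or $w\nabla f$, and the $\xi_n$ are martingale differences. To linearize \eqref{gen}, let
$$
\Delta_n=\theta_n-\opt,\qquad \zeta_n=G(\opt;z_n),\qquad \eta_n=\xi_n-\zeta_n,\qquad \rho_n=g_n-A\Delta_n,
$$
$$
\Phi_{k,n}=\prod_{j=k+1}^n(I-\gamma_jA),\qquad Q_k=\gamma_k\sum_{n=k}^N\Phi_{k,n}.
$$
The $\zeta_n$ are i.i.d.\ and centered. Since $\Delta_n=(I-\gamma_nA)\Delta_{n-1}-\gamma_n(\zeta_n+\eta_n+\rho_{n-1})$, we have
\begin{align}
\Delta_n&=\Phi_{0,n}\Delta_0-\sum_{k=1}^n\gamma_k\Phi_{k,n}(\zeta_k+\eta_k+\rho_{k-1}),\label{last}\\
\sum_{n=1}^N\Delta_n&=\sum_{n=1}^N\Phi_{0,n}\Delta_0-\sum_{k=1}^NQ_k(\zeta_k+\eta_k+\rho_{k-1}).\label{avg}
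\end{align}

\section{Bootstrap-Based Covariance Matrix Estimator}\label{sec:cov}

\subsection{Conditions and Setups}

We keep ZKL's labels, and write $\mu$ and $r$ for their $\tilde\lambda_{min}/2$ and $r_{good}$.

\begin{description}
\item[(CM1)] On $\Theta$, $\nabla F$ is $C_s$-Lipschitz and $\nabla^2F$ is $C_{hl}$-Lipschitz. For some $\mu>0$, $\nabla^2F\succeq2\mu I$ at every local minimum. We can therefore fix $r>0$ such that $\nabla^2F\succeq\mu I$ within distance $9r$ of each local minimum, and distinct local minima are more than $9r$ apart.
\item[(CM2$'$)] There are constants $K_p$ and $\sigma>0$ such that $G=\nabla f$ satisfies, for all $\theta\in\Theta$, $p\ge2$ and unit vectors $\nu$,
\begin{equation}\label{noise}
\|G(\theta;z)-\nabla F(\theta)\|_p\le K_p(1+|\nabla F(\theta)|),\qquad
\EE\langle G(\theta;z)-\nabla F(\theta),\nu\rangle^2\ge\sigma^2.
\end{equation}
\item[(CM4)] Let $\rgo$ be the set of points within distance $r$ of a local minimum. There are $b_0,\tilde\lambda>0$ such that every $\theta\in\Theta\setminus\rgo$ has $|\nabla F(\theta)|>b_0$ or $\lambda_{\min}(\nabla^2F(\theta))\le-\tilde\lambda$.
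\item[(CM5)] $F$ is $C^4$ and $f(\cdot;y)$ is four times differentiable. For $j=2,3,4$ we have $\EE\nabla^jf(\theta;y)=\nabla^jF(\theta)$ and $\sup_\theta\EE|\nabla^jf(\theta;y)|^2<\infty$.
\item[(W)] All moments of $w_1$ are finite.
\end{description}

\noindent{\bf Remark:} \textit{ZKL's condition (CM2) has the same variance lower bound. It also requires norm-sub-Gaussian noise with variance proxy $K(1+|\nabla F|^\beta)$, $0\le\beta<2$, so it implies (CM2$'$). Their condition (CM3) asks that $\Theta^{opt}$ be countable and that $|\theta-\opt|^2$ be bounded by a polynomial in $F(\theta)-F_{\min}$. We need neither (CM3) nor their upper bounds on $C$ and $\alpha$.}

\medskip
\noindent{\bf Remark:} \textit{Under (CM2$'$) and (W), the bootstrap gradient $G=w\nabla f$ also satisfies \eqref{noise}. The upper bound follows from $w\nabla f-\nabla F=w(\nabla f-\nabla F)+(w-1)\nabla F$. The lower bound follows from Jensen's inequality given $y$. One analysis of \eqref{gen} therefore serves for both paths.}

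\subsection{Moment Bounds on the Parameter Estimation Error}

The event $S$ depends on the whole future, so we approximate it by $B_n=\{|\Delta_n|\le3r\}\in\FF_n$.

\begin{theorem}\label{thm:moment}
Assume (CM1), (CM2$'$) and (CM4). Then $\PP(S\triangle B_N)$ is negligible, and for every $p\ge2$,
$$
\EE\big(|\theta_N-\opt|^p\,\one_{S\cup B_N}\big)=O(N^{-p\alpha/2}).
$$
Under (W), the same holds for the bootstrap path and its events $S^*$ and $B_N^*$.
\end{theorem}

The idea is as follows. Start two independent runs at a point of negative curvature. While both stay close to that point, the noise separates them and the curvature amplifies their difference exponentially. So with probability bounded below, one of them soon moves away. A run that moves must lower $F$ on average. Since $F$ is bounded below, the path soon reaches $\rgo$, where strong convexity holds it.

\subsection{Bound on the Covariance Matrix Estimator}

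\begin{theorem}\label{thm:cov}
Assume (CM1), (CM2$'$), (CM4), (CM5) and (W). For every $\alpha\in(1/2,1)$, $C>0$ and $\opt\in\Theta^{opt}$,
$$
\Err_N:=\EE\Big|\EE_*\big((Z_NZ_N^T-\Sigma)\one_S\one_{S^*}\big)\Big|=O\big(N^{\alpha-1}+N^{1-2\alpha}\big).
$$
\end{theorem}

\noindent{\bf Remark:} \textit{The choice $\alpha=2/3$ gives $O(N^{-1/3})$, with or without saddle points. Condition (W) holds for the uniform and exponential multipliers used in ZKL's experiments.}

\medskip
\noindent{\bf Remark:} \textit{ZKL split $Z_N$ into five terms and bound the five diagonal products. The cross products also need a bound, and a direct use of Cauchy--Schwarz gives only the square root of the claimed rate. We avoid this loss by showing that $Z_N$ is a linear statistic plus a deterministic vector, up to an $L^2$ error of order $N^{-\alpha/2}$.}

\section{Bootstrap Confidence Interval}\label{sec:weak}

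Quantile intervals rest on the following result, which is not used for Theorem \ref{thm:cov}. Its hypotheses are implied by those of ZKL's Theorem 4. It needs neither (W) nor the (CM) conditions.

\begin{theorem}\label{thm:weak}
Suppose that $F$ is $C^3$ near $\opt$, that $A\succ0$, and that $\theta\mapsto\nabla f(\theta;y)$ is square integrable and $L^2$-continuous at $\opt$. Then for every $v\in\RR^d$,
$$
\EE_*\big(\one_S\one_{S^*}e^{iv^TZ_N}\big)\longrightarrow\one_S\,\PP_*(S^*)\,e^{-v^T\Sigma v/2}\quad\text{in probability}.
$$
\end{theorem}

\section{Example: Heavy-Tailed Multipliers}\label{sec:ex}

Take $\Theta=\RR$, $\theta_0=0$, $C=1/2$, a uniform random sign $y$, and
$$
f(\theta;y)=\sqrt{1+\theta^2}+y\theta,\qquad F(\theta)=\sqrt{1+\theta^2}.
$$
This model satisfies ZKL's conditions (CM1)--(CM5). Indeed, the noise is a random sign, each derivative of $F$ is bounded, and $\theta^2=F^2-1$. Condition (CM4) holds with $r=1/18$, $b_0=F'(r)$ and any $\tilde\lambda$. Here $C_s=1$ and $\beta=0$, so their stepsize restrictions read $C\le1/2$ and $\alpha<(10+\tilde\lambda)/(20+\tilde\lambda)$. Their theorem therefore asserts that $\Err_N\to0$ for every $\alpha\in(1/2,1)$.

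\begin{proposition}\label{prop}
In this model, if $\Err_N$ is bounded, then $\PP(|w_1|\ge x)=O\big(x^{-2-1/(1-\alpha)}\big)$ as $x\to\infty$.
\end{proposition}

Note that $2+1/(1-\alpha)>4$. A multiplier with tail of order $x^{-4}(\log x)^{-2}$ thus has a finite fourth moment, yet makes $\Err_N$ unbounded for every $\alpha$. Letting $\alpha\uparrow1$ shows more: if ZKL's Theorem 3 holds for a multiplier distribution, then that distribution satisfies (W). Theorem \ref{thm:cov} gives the converse.

Bootstrap variances are known to be more sensitive to tails than bootstrap distributions; see \citet{ghosh} for the sample median.

\section{Discussion}\label{sec:disc}

Strict saddle points place no restriction on the stepsize exponent. The real obstruction is a large early multiplier, which can throw the bootstrap path so far that it returns too late. We have not determined how many moments of $w_1$ are needed for one fixed $\alpha$, or how many can be saved when $F$ grows quadratically. We have also not tracked the dependence of the constants on the dimension.

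\appendix
\bigskip
\noindent\textbf{\Large Appendix}
\medskip

\noindent Throughout, $\varphi_{k,n}=e^{-\mu(t_n-t_k)}$. Appendix \ref{app:aux} contains the elementary bounds on these weights and the three standard inequalities that we use.

\section{Results Supporting Theorem \ref{thm:moment}}

We consider any recursion \eqref{gen} satisfying (CM1), (CM4) and \eqref{noise}. Since $\nabla F$ grows at most linearly, each $\theta_n$ has all moments, by induction. So does $V_n=1+F(\theta_n)-F_{\min}\ge1$. By (CM1) and \eqref{noise}, there is $n_0$ such that for $n\ge n_0$ we have $\gamma_n\le\min(1,1/C_s)$ and
\begin{equation}\label{descent}
\EE_{n-1}V_n\le V_{n-1}-\tfrac12\gamma_n|g_{n-1}|^2+K\gamma_n^2.
\end{equation}

\subsection{Proof of Theorem \ref{thm:moment}}

\begin{proof}
Let $W_0=0$ and $W_n=(1-\mu\gamma_n)W_{n-1}-\gamma_n\xi_n$, and put
$$
\bar W_n=|W_n|+C_s\sum_{k=1}^n\gamma_k\varphi_{k,n}|W_{k-1}|.
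$$
The $\xi_n$ are bounded in every $L^p$ by Lemma \ref{lem:bounded}. Burkholder's inequality and Lemma \ref{lem:weights} give $\|W_n\|_p^2\lesssim\sum_{k\le n}\gamma_k^2\varphi_{k,n}\lesssim\gamma_n$, and then $\|\bar W_n\|_p\lesssim\sqrt{\gamma_n}$. As $p$ is arbitrary, Markov's inequality and a union bound show that $\PP(\sup_{n\ge N/4}\bar W_n>\delta)$ is negligible for each $\delta>0$. In particular, $\bar W_n\to0$ almost surely.

Let $N\ge4n_0$. Let $\Omega_N$ be the event that $\bar W_n\le r$ for all $n\ge N/4$, and that $|\theta_m-\theta'|\le r$ for some $m\in[N/4,N/2]$ and some $\theta'\in\Theta^{opt}$. By Lemma \ref{lem:enter}, $\PP(\Omega_N^c)$ is negligible.

We argue pathwise on $\Omega_N$. Put $D_n=\theta_n-\theta'-W_n$, so that $|D_m|\le2r$. If $n>m$ and $|\theta_{n-1}-\theta'|\le3r$, then $g_{n-1}=H_n(\theta_{n-1}-\theta')$ for an averaged Hessian with $\mu I\preceq H_n\preceq C_sI$. Hence
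$$
D_n=(I-\gamma_nH_n)D_{n-1}-\gamma_n(H_n-\mu I)W_{n-1},\qquad
|D_n|\le e^{-\mu\gamma_n}|D_{n-1}|+C_s\gamma_n|W_{n-1}|.
$$
By induction,
\begin{equation}\label{trap}
|\theta_n-\theta'|\le2r\varphi_{m,n}+\bar W_n\le3r\qquad\text{for all }n\ge m.
\end{equation}
Thus $\theta_n\to\theta'$. Since the minima are more than $9r$ apart, on $\Omega_N$ both $S$ and $B_N$ coincide almost surely with $\{\theta'=\opt\}$. This proves the first claim. By \eqref{trap} and Cauchy--Schwarz,
$$
\|\Delta_N\one_{S\cup B_N}\|_p\le2re^{-cN^{1-\alpha}}+\|\bar W_N\|_p+\|\Delta_N\|_{2p}\,\PP(\Omega_N^c)^{1/(2p)}\lesssim\sqrt{\gamma_N},
$$
where the last step uses $\|\Delta_N\|_{2p}\lesssim N$ from Lemma \ref{lem:bounded}.
\end{proof}

\subsection{Related Lemmas}

\begin{lemma}\label{lem:local}
Let $n_0\le m<n$, $t=t_n-t_m\ge1$ and $R=\max_{m\le k\le n}|\theta_k-\theta_m|$. Then
$$
|g_m|^2\lesssim\EE_mR^2\lesssim t\,\big(V_m-\EE_mV_n+K\gamma_mt\big).
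$$
\end{lemma}

\begin{proof}
All sums run over $m<k\le n$. We have $\theta_m-\EE_m\theta_n=\sum\gamma_k\EE_mg_{k-1}$ and $|g_{k-1}-g_m|\le C_sR$. So $t|g_m|\le(1+C_st)\EE_mR$, which gives the first bound.

Let $D=\EE_m\sum\gamma_k|g_{k-1}|^2$. Cauchy--Schwarz for the drift, Doob's inequality for the noise, and \eqref{noise} give
$$
\EE_mR^2\le2tD+8\sum\gamma_k^2\,\EE_m|\xi_k|^2\lesssim t(D+\gamma_m).
$$
Summing \eqref{descent} gives $D\le2(V_m-\EE_mV_n+K\gamma_mt)$, and the second bound follows.
\end{proof}

\begin{lemma}\label{lem:bounded}
The sequences $V_n$, $g_n$ and $\xi_n$ are bounded in every $L^p$, and $\|\theta_n\|_p\lesssim n$ for $n\ge1$.
\end{lemma}

\begin{proof}
Lemma \ref{lem:local} with $t\in[1,2]$ gives $|g_m|^2\lesssim V_m$ for $m\ge n_0$. Also,
$$
|V_n-V_{n-1}|\le\gamma_n|g_{n-1}|\,|g_{n-1}+\xi_n|+C_s\gamma_n^2|g_{n-1}+\xi_n|^2.
$$
So for $n>n_0$ and $j\ge2$, \eqref{noise} yields $\EE_{n-1}|V_n-V_{n-1}|^j\lesssim\gamma_n^2V_{n-1}^j$. For an integer $p$, expand $V_n^p$ binomially around $V_{n-1}$ and use \eqref{descent} for the linear term. This gives $\EE_{n-1}V_n^p\le(1+K\gamma_n^2)V_{n-1}^p$. Since $\sum\gamma_n^2<\infty$, $V_n$ is bounded in $L^p$. The other claims follow from $|g_n|^2\lesssim V_n$, \eqref{noise} and \eqref{gen}.
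\end{proof}

\begin{lemma}\label{lem:escape}
Let $N$ be large and $T=(\log N)^2$. Suppose that $N/4\le m<n\le N$ and $T\le t_n-t_m\le T+1$. Then
$$
\EE_mV_n\le V_m-T^{-6}\qquad\text{on }\{\theta_m\notin\rgo\}.
$$
\end{lemma}

\begin{proof}
All probabilities and norms in this proof are conditional on $\FF_m$. Put $h=T^{-2}$. It suffices to show that $\EE R^2\ge ch^2$, since Lemma \ref{lem:local} then gives $V_m-\EE V_n\ge cT^{-5}-K\gamma_mT\ge T^{-6}$.

If $|g_m|>b_0$, this follows from the first bound of Lemma \ref{lem:local}. Otherwise, by (CM4), the smallest eigenvalue $-\lambda$ of $H=\nabla^2F(\theta_m)$ satisfies $\tilde\lambda\le\lambda\le C_s$. Let $\nu$ be a corresponding unit eigenvector.

Run an independent copy $(\theta_k')$ of the recursion from $\theta_m'=\theta_m$, with noise $\xi_k'$. Let $\tau$ be the first time $k\ge m$ at which either run is farther than $h$ from $\theta_m$. Define
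$$
P_k=\prod_{j=m+1}^k(1+\lambda\gamma_j),\qquad
u_k=\frac{\theta_{k\wedge\tau}-\theta'_{k\wedge\tau}}{P_{k\wedge\tau}},\qquad
s^2=\sum_{k=m+1}^n\frac{\gamma_k^2}{P_k^2}.
$$
Then $u_m=0$ and $u_k=J_ku_{k-1}+\varepsilon_k$. On $\{\tau<k\}$ we take $J_k=I$ and $\varepsilon_k=0$. On $\{\tau\ge k\}$ we take
$$
J_k=\frac{I-\gamma_kH_k}{1+\lambda\gamma_k},\qquad \varepsilon_k=\frac{\gamma_k}{P_k}(\xi_k'-\xi_k),
$$
where $H_k$ is the average of $\nabla^2F$ over the segment $[\theta_{k-1},\theta_{k-1}']$. The $J_k$ are symmetric and predictable, and the $\varepsilon_k$ are martingale differences.

On $\{\tau\ge k\}$ we have $|H_k-H|\le C_{hl}h$, and both gradients at time $k-1$ have norm at most $b_0+C_sh$. Moreover, $I-\gamma_kH$ is positive semidefinite, with top eigenvalue $1+\lambda\gamma_k$ attained at $\nu$. Therefore
$$
|J_k|\le1+C_{hl}h\gamma_k,\qquad |J_k\nu-\nu|\le C_{hl}h\gamma_k,\qquad \|\varepsilon_k\|_4\lesssim\gamma_k/P_k.
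$$
Since $\EE|u_k|^2=\EE|J_ku_{k-1}|^2+\EE|\varepsilon_k|^2$ and $h(T+1)\le1$, it follows that $\|u_k\|_2\lesssim s$ for $m\le k\le n$.

Now let $M=\sum_{k=m+1}^n\langle\nu,\varepsilon_k\rangle$. Burkholder's inequality gives $\|M\|_4\lesssim s$, and
$$
\|\langle\nu,u_n\rangle-M\|_2=\Big\|\sum_{k=m+1}^n\langle J_k\nu-\nu,u_{k-1}\rangle\Big\|_2\lesssim hTs=s/T.
$$
On $\{\tau>n\}$ we have $|u_n|\le2h/P_n\le s/T$, because $s\ge\gamma_N/2$ while $P_n\ge e^{\tilde\lambda T/2}$ outgrows every power of $N$. Hence $\|M\one_{\{\tau>n\}}\|_2\lesssim s/T$.

Put $\pi=\PP(\tau\le n)$. We bound $\EE M^2$ below by \eqref{noise} and the independence of the runs, and above by Cauchy--Schwarz:
$$
2\sigma^2s^2(1-\pi)\le\EE M^2\le\EE\big(M^2\one_{\{\tau>n\}}\big)+\|M\|_4^2\sqrt\pi\lesssim s^2\big(T^{-2}+\sqrt\pi\big).
$$
So $\pi\ge c$ for large $N$. The two runs have the same law, whence $\PP(R>h)\ge\pi/2$ and $\EE R^2\ge ch^2$.
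\end{proof}

\begin{lemma}\label{lem:enter}
The probability that $\theta_m\notin\rgo$ for all $m\in[N/4,N/2]$ is negligible.
\end{lemma}

\begin{proof}
Choose deterministic times $m_0<\dots<m_\ell$ in $[N/4,N/2]$ with $T\le t_{m_j}-t_{m_{j-1}}\le T+1$ and $\ell\ge cN^{1-\alpha}/T$. Let
$$
X=V_{m_0}+\sum_{j=1}^\ell\big(V_{m_j}-\EE_{m_{j-1}}V_{m_j}\big)=V_{m_\ell}+\sum_{j=1}^\ell\big(V_{m_{j-1}}-\EE_{m_{j-1}}V_{m_j}\big).
$$
By the first expression, Burkholder's inequality and Lemma \ref{lem:bounded}, $\|X\|_p\lesssim\sqrt\ell$. By the second expression and Lemma \ref{lem:escape}, $X\ge\ell T^{-6}$ on the event in question. Its probability is therefore $O((T^6/\sqrt\ell)^p)$ for every $p$.
\end{proof}

\section{Results Supporting Theorem \ref{thm:cov}}

\begin{lemma}\label{lem:expand}
Under the conditions of Theorem \ref{thm:cov}, for either path there are deterministic vectors $b_N$ with $|b_N|\lesssim N^{1-\alpha}$ and
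$$
\Big\|\Big(\sum_{n=1}^N\Delta_n+\sum_{k=1}^NQ_k\zeta_k-b_N\Big)\one_S\Big\|_2\lesssim N^{(1-\alpha)/2}.
$$
\end{lemma}

\begin{proof}
We estimate the terms of \eqref{avg}, using Theorem \ref{thm:moment} and Lemma \ref{lem:weights} throughout. The $Q_k$ are bounded, and the term containing $\Delta_0$ is bounded in $L^2$.

\smallskip
\noindent\textit{Part 1: the terms $\eta_k$.} The variable $\eta_k$ is $G(\theta_{k-1};z_k)-G(\opt;z_k)$ minus its conditional mean, so (CM5) gives $\EE_{k-1}|\eta_k|^2\lesssim|\Delta_{k-1}|^2$. Hence the martingale differences $\eta_k\one_{B_{k-1}}$ have $L^2$ norm $O(\sqrt{\gamma_k})$. Also, $a_k=\|\eta_k\one_{S\setminus B_{k-1}}\|_2$ is negligible, because $\eta_k$ is bounded in $L^4$. For deterministic matrices $\Lambda_k$ we obtain
\begin{equation}\label{eta}
\Big\|\one_S\sum_k\Lambda_k\eta_k\Big\|_2\lesssim\Big(\sum_k|\Lambda_k|^2\gamma_k\Big)^{1/2}+\sum_k|\Lambda_k|a_k\lesssim\Big(\sum_k|\Lambda_k|^2\gamma_k\Big)^{1/2},
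\end{equation}
where the last step uses $\sum a_k^2/\gamma_k<\infty$. For $\Lambda_k=Q_k$ the bound is $O(N^{(1-\alpha)/2})$.

\smallskip
\noindent\textit{Part 2: the terms $\rho_k$.} Let $Y_n=-\sum_{k=1}^n\gamma_k\Phi_{k,n}\zeta_k$. By Burkholder's inequality, $\|Y_n\|_p\lesssim\sqrt{\gamma_n}$. From \eqref{last}, \eqref{eta} and $|\rho_k|\lesssim|\Delta_k|^2$,
$$
\|(\Delta_n-Y_n)\one_S\|_2\lesssim\varphi_{0,n}+\Big(\sum_{k\le n}\gamma_k^3\varphi_{k,n}\Big)^{1/2}+\sum_{k\le n}\gamma_k^2\varphi_{k,n}\lesssim\gamma_n.
$$
Put $q(x)=\frac12\nabla^3F(\opt)[x,x]$ and $X_n=(|\Delta_n|+|Y_n|)\one_S$. Since (CM5) bounds $\nabla^4F$, Taylor's formula gives
$$
|\rho_n-q(Y_n)|\one_S\lesssim X_n^3+X_n|\Delta_n-Y_n|.
$$
We have $\|X_n\|_p\lesssim n^{-\alpha/2}$ for all $p$, and $\alpha>1/2$. So the event $\{X_n>n^{(\alpha-1)/2}\}$ has negligible probability, and its contribution to the $L^2$ norm is negligible. It follows that
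$$
\|(\rho_n-q(Y_n))\one_S\|_2\lesssim n^{-3\alpha/2}+n^{(\alpha-1)/2}\gamma_n\lesssim n^{-(1+\alpha)/2}.
$$
On $S$ we may therefore replace $\sum_kQ_k\rho_{k-1}$ by $\Gamma=\sum_{k=1}^NQ_kq(Y_{k-1})$, with $L^2$ error $O(N^{(1-\alpha)/2})$.

\smallskip
\noindent\textit{Part 3: $\Gamma$ is close to its mean.} Replace one $\zeta_j$ by an independent copy. This changes $Y_n$ only for $n\ge j$, and then by $O(\gamma_j\varphi_{j,n})$ in $L^4$. The resulting change in $\Gamma$ has $L^2$ norm at most $K\sum_{n\ge j}\sqrt{\gamma_n}\,\gamma_j\varphi_{j,n}\lesssim\sqrt{\gamma_j}$. By the Efron--Stein inequality,
$$
\|\Gamma-\EE\Gamma\|_2^2\lesssim\sum_{j\le N}\gamma_j\lesssim N^{1-\alpha}.
$$
Take $b_N=-\EE\Gamma$. Then $|b_N|\lesssim\sum_{n<N}\EE|Y_n|^2\lesssim N^{1-\alpha}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cov}}

\begin{proof}
Here $\zeta_k=\nabla f(\opt;y_k)$, and its bootstrap counterpart is $w_k\zeta_k$. Let $m=\lceil N^{1-\alpha}\rceil$ and
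$$
L=\frac1{\sqrt N}\sum_{k=m+1}^N(1-w_k)Q_k\zeta_k.
$$
The omitted terms $k\le m$ have a sum of $L^2$ norm $O(\sqrt{m/N})=O(N^{-\alpha/2})$. Apply Lemma \ref{lem:expand} to both paths and subtract. This gives a deterministic vector $b$ such that $\tilde Z=L+b$ satisfies
$$
|b|\lesssim N^{1/2-\alpha},\qquad \|(Z_N-\tilde Z)\one_S\one_{S^*}\|_2\lesssim N^{-\alpha/2},\qquad \|\tilde Z\|_4\lesssim1.
$$
By Cauchy--Schwarz, replacing $Z_N$ by $\tilde Z$ changes $\Err_N$ by $O(N^{-\alpha/2})$. By Theorem \ref{thm:moment}, then replacing $S^*$ by $B_m^*$ changes it by a negligible amount.

Given $\theta_0$ and the data, $\one_S$ is constant, while $L$ is centered and independent of $B_m^*$. Therefore
$$
\EE_*\big((\tilde Z\tilde Z^T-\Sigma)\one_S\one_{B_m^*}\big)=\one_S\,\PP_*(B_m^*)\Big(\frac1N\sum_{k=m+1}^NQ_k\zeta_k\zeta_k^TQ_k-\Sigma+bb^T\Big).
$$
The $\zeta_k$ are i.i.d.\ with finite fourth moment, so replacing each $\zeta_k\zeta_k^T$ by $U$ costs $O(N^{-1/2})$ in $L^2$. By Lemma \ref{lem:weights}, then replacing each $Q_k$ by $A^{-1}$ costs $O(N^{\alpha-1})$. What remains in the parentheses is $bb^T-(m/N)\Sigma$. Altogether,
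$$
\Err_N\lesssim N^{-\alpha/2}+N^{-1/2}+N^{\alpha-1}+N^{1-2\alpha}+N^{-\alpha}.
$$
The first term is the geometric mean of $N^{\alpha-1}$ and $N^{1-2\alpha}$, and it dominates the second and the last.
\end{proof}

\section{Results Supporting Theorem \ref{thm:weak}}

\begin{proof}[Proof of Theorem \ref{thm:weak}]
This is a localized form of the argument of \citet{pj} and \citet{fang}. Consider either path and let $\mu=\lambda_{\min}(A)/2$. Choose $\delta>0$ such that on the $\delta$-ball around $\opt$, $\nabla^3F$ is bounded, $\nabla^2F\succeq\mu I$, and $\kappa(\theta):=\EE|G(\theta;z)-G(\opt;z)|^2\le1$.

Fix $m$, and let $E_n=\{|\Delta_k|\le\delta\text{ for }m\le k\le n\}$ and $a_n=\EE|\Delta_n|^2\one_{E_n}$. Expanding the square gives $a_n\le e^{-\mu\gamma_n}a_{n-1}+K\gamma_n^2$ for $n>m$. So $a_n=O(\gamma_n)$ by Lemma \ref{lem:weights}, and $\EE\kappa(\theta_n)\one_{E_n}\to0$ by bounded convergence. With sums over $m<k\le N$, it follows that
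$$
\Big\|\sum Q_k\rho_{k-1}\one_{E_{k-1}}\Big\|_1=O(N^{1-\alpha}),\qquad
\Big\|\sum Q_k\eta_k\one_{E_{k-1}}\Big\|_2=o(\sqrt N).
$$
Lemma \ref{lem:weights} also gives $\|\sum(Q_k-A^{-1})\zeta_k\|_2=O(N^{\alpha/2})$. The terms of \eqref{avg} with $\Delta_0$ or with $k\le m$ stay bounded almost surely. Hence $\sum_{n=1}^N\Delta_n=-A^{-1}\sum_{k=1}^N\zeta_k+o_p(\sqrt N)$ on $\bigcap_nE_n$. As $m$ grows, these events increase to a set containing $S$, so the expansion holds on $S$.

Now take $\zeta_k=\nabla f(\opt;y_k)$ and subtract the two expansions. For each fixed $m$,
$$
Z_N=L_{m,N}+o_p(1)\ \text{ on }S\cap S^*,\qquad L_{m,N}=\frac{A^{-1}}{\sqrt N}\sum_{k=m+1}^N(1-w_k)\zeta_k.
$$
Almost surely, $N^{-1}\sum_{k\le N}\zeta_k\zeta_k^T\to U$ and $\max_{k\le N}|\zeta_k|^2/N\to0$. Lindeberg's theorem therefore gives $\EE_*e^{iv^TL_{m,N}}\to e^{-v^T\Sigma v/2}$ almost surely. Under $\PP_*$, the variable $\PP(S^*\mid\FF_m)$ is independent of $L_{m,N}$. It also tends to $\one_{S^*}$ in $L^1$ as $m\to\infty$. Replace $Z_N$ by $L_{m,N}$ and then $\one_{S^*}$ by this variable. Letting $N\to\infty$ and then $m\to\infty$ proves the claim.
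\end{proof}

\section{Auxiliary Technical Lemmas}\label{app:aux}

For martingale differences $X_k$ in $\RR^d$ and $p\ge2$, we use Doob's inequality and Burkholder's inequality, the latter combined with Minkowski's \citep[Theorems 2.2 and 2.10]{hh}:
$$
\EE\max_{j\le n}\Big|\sum_{k\le j}X_k\Big|^2\le4\sum_{k\le n}\EE|X_k|^2,\qquad
\Big\|\sum_{k\le n}X_k\Big\|_p^2\le K_{p,d}\sum_{k\le n}\|X_k\|_p^2.
$$
Let $\Gamma$ be a square integrable function of finitely many independent variables, and let $\Gamma^{(j)}$ be its value when the $j$th variable is replaced by an independent copy. The Efron--Stein inequality \citep[Theorem 3.1, applied to each coordinate]{blm} states that $\|\Gamma-\EE\Gamma\|_2^2\le\frac12\sum_j\|\Gamma-\Gamma^{(j)}\|_2^2$.

\begin{lemma}\label{lem:weights}
For any $\mu>0$, any real $a$ and any symmetric $A\succeq\mu I$,
$$
\sum_{k=1}^n\gamma_k^{1+a}\varphi_{k,n}\lesssim\gamma_n^a,\qquad \sum_{n\ge k}\gamma_k\varphi_{k,n}\lesssim1,\qquad |\Phi_{k,n}|\lesssim\varphi_{k,n},
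$$
$$
|Q_k|\lesssim1,\qquad \sum_{k=1}^N|Q_k-A^{-1}|\lesssim N^\alpha.
$$
\end{lemma}

\begin{proof}
In the first two sums, the terms with $n\ge2k$ have $\varphi_{k,n}\le e^{-cn^{1-\alpha}}$ and contribute a negligible amount. In the other terms $\gamma_n\le\gamma_k\le2\gamma_n$. So it suffices that $\sum_k\gamma_k\varphi_{k,n}$ and $\sum_n\gamma_n\varphi_{k,n}$ be bounded, and these are Riemann sums of bounded mesh for $\int_0^\infty e^{-\mu t}dt$. The third bound holds because $|I-\gamma_jA|\le e^{-\mu\gamma_j}$ for all but finitely many $j$.

Telescoping $\gamma_{n+1}A\Phi_{k,n}=\Phi_{k,n}-\Phi_{k,n+1}$ gives
$$
Q_k-A^{-1}=\sum_{n=k}^N(\gamma_k-\gamma_{n+1})\Phi_{k,n}-A^{-1}\Phi_{k,N+1}.
$$
Since $\gamma_j-\gamma_{j+1}\le\gamma_j/j$, we have $(\gamma_k-\gamma_{n+1})\varphi_{k,n}\le k^{-1}(\gamma_k+t_n-t_k)\varphi_{k,n}\lesssim k^{-1}\varphi_{k,n}^{1/2}$. The second bound, with $\mu/2$ in place of $\mu$, now yields $|Q_k-A^{-1}|\lesssim k^{\alpha-1}+\varphi_{k,N}$. This is bounded. Its sum over $k\le N$ is $O(N^\alpha)$ by the first bound with $a=-1$.
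\end{proof}

\section{Supplementary Results for the Example}

\begin{proof}[Proof of Proposition \ref{prop}]
Since $|\nabla f|\le2$ and $\EE w_1^2=2$, both paths satisfy
$$
\EE_{n-1}\theta_n^2\le\theta_{n-1}^2-2\gamma_n\theta_{n-1}F'(\theta_{n-1})+8\gamma_n^2.
$$
So $\theta_n^2+8\sum_{k>n}\gamma_k^2$ is a nonnegative supermartingale, and $\theta_n^2$ converges almost surely. Summing expectations shows that $\sum\gamma_n\theta_{n-1}F'(\theta_{n-1})<\infty$ almost surely, which forces the limit to be $0$. Thus $\PP(S\cap S^*)=1$. As $\Sigma=1$, we get $\Err_N\ge\EE Z_N^2-1$.

We have $|\theta_1^*|=|w_1|/2$. For $1\le n\le N$ we also have $|\theta_n|\le2t_N$ and $|\theta_n^*-\theta_1^*|\le2\sum_{k=2}^N\gamma_k|w_k|$. Since $\EE|w_k|\le\sqrt2$,
$$
\EE\big(|Z_N|\,\big|\,w_1\big)\ge\sqrt N\,\big(|w_1|/2-5t_N\big).
$$
By Jensen's inequality, $\EE Z_N^2\ge Nt_N^2\,\PP(|w_1|\ge12t_N)$. If $\Err_N$ is bounded, then $\PP(|w_1|\ge12t_N)\lesssim N^{-1}t_N^{-2}$. The claim follows because $N$ is of order $t_N^{1/(1-\alpha)}$ and $t_{N+1}/t_N\to1$.
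\end{proof}

\end{document}
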